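# Trading interactions for output lags: a superposition theorem for NARX models and hinging hyperplanes networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many regressors must interact in a NARX model, such as an efficient hinging hyperplanes (EHH) network, if the model is to simulate every continuous system with memory $L$. Without output feedback the answer is $L$. With $n_b$ output lags it is proved to be $\Theta(\sqrt{L/n_b})$ for $1\le n_b\le L^{1/3}$, and $\sqrt{L/n_b}$ up to a polylogarithmic factor for all $n_b\le L$. In particular, $L$ output lags reduce the interaction order to $O(\log^4L)$, and no number of lags reduces it below $\log_2L-2$. The upper bounds follow from an exact superposition theorem of Kolmogorov type, whose inner functions are the past outputs of a generic system. For systems with exponentially fading memory, the worst-case order needed for accuracy $\varepsilon$ is $(\log\log(1/\varepsilon))^{\Theta(1)}$. It also follows that simulation can need exponentially lower order than one-step prediction, and that the high-order ANOVA terms of an exact model of a generic system can be prescribed arbitrarily.

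## 1 Introduction

A nonlinear autoregressive model with exogenous input (NARX) expresses the output $y(k)$ as a function of the regressor vector
$$
\varphi(k)=[y(k-1),\dots,y(k-n_b),u(k),\dots,u(k-n_a)]^T,
$$
see [2]. A function of so many variables is hard to estimate and to interpret. It is therefore often restricted to a sum of terms with at most $r$ regressors each, and $r$ is called the interaction order. Additive models [3] have $r=1$, and structure selection by analysis of variance (ANOVA) searches for the terms that are present [4].

The EHH network of Xu et al. [1] is built on this principle. Each neuron involves a known set of regressors, and the resulting ANOVA decomposition is used to interpret the system. The universal approximation theorem of [1], however, needs neurons involving all the regressors. Its authors also caution that the ANOVA terms of a NARX model are only a rough guide, because the regressors depend on each other. This leaves two questions. Which interaction order is really needed for dynamic systems? And are the interactions in an accurate model determined by the system?

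We show that the dependence between the regressors decides both. Let $r(L,n_b)$ be the least order with which EHH networks with $n_b$ output lags can simulate every continuous system with memory $L$, to any accuracy, on any finite horizon and uniformly over the inputs. Then $r(L,0)=L$, whereas for $n_b\ge1$
$$
c\Big(\sqrt{L/n_b}+\log L\Big)\le r(L,n_b)\le C\min\Big\{\sqrt{L/n_b}+n_b,\ \sqrt{L/n_b}\,\log^3L+\log^4L\Big\}. \tag{1}
$$
Thus one output lag gives exactly a quadratic reduction, $L$ lags give an exponential reduction, and no fixed order is universal. For a generic system, the same bounds hold for the least order of an *exact* NARX model.

The mechanism is as follows. After an arbitrarily small change of the system, the value of an output identifies the inputs that produced it, unless they lie near certain walls. Continuity makes such walls unavoidable. But the walls can be placed so that, near a wall, the value of a single *input* identifies all the others. It is not known which regressor carries this information, and the interaction order is the cost of finding it.

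Section 2 reviews related work and states the problem. Section 3 proves the superposition theorem, and Section 4 proves the lower bounds. Section 5 derives (1) and its consequences for identification. Section 6 concludes.

*Notations.* Vectors are bold, $|\mathbf x|$ is the maximum norm, and $\mathbf x_{\mathcal S}$ is the subvector indexed by $\mathcal S$. The logarithm $\log$ has base 2. The letters $c,C$ denote positive absolute constants. A property is *generic* if it holds on a countable intersection of open dense subsets of $C([0,1]^L)$. By Baire's theorem such a set is dense.

## 2 Review of ANOVA models and superposition theorems

### 2.1 Interaction order

An EHH network computes
$$
f_{\rm EHH}(\mathbf z)=\alpha_0+\sum_{m=1}^M\alpha_m\min_{i\in\mathcal S_m}\max\{0,z_i-\beta_{mi}\},
$$
and its order is $\max_m|\mathcal S_m|$. Every continuous function on a cube is a uniform limit of such networks; see [1, Section 3.3], which builds on [6].

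A function $f$ on $\mathbb R^n$ has *order at most $r$* if it is a sum of functions of at most $r$ coordinates each. The ANOVA terms
$$
f_{\mathcal S}(\mathbf z_{\mathcal S})=\sum_{\mathcal R\subseteq\mathcal S}(-1)^{|\mathcal S|-|\mathcal R|}f(\mathbf z_{\mathcal R},\mathbf 0)
$$
always add up to $f$. If $f$ has order at most $r$, they vanish for $|\mathcal S|>r$. We use the following elementary facts.

* **(F1)** If $f$ is Borel, has order at most $r$ and satisfies $|f|\le B$, then its ANOVA terms are Borel and bounded by $2^rB$.
* **(F2)** A continuous $f$ of order at most $r$ is, on each cube, a uniform limit of EHH networks of order at most $r$. To see this, approximate each $f_{\mathcal S}$ separately.
* **(F3)** Let $\chi(\boldsymbol\sigma)=\prod_i(2\sigma_i-1)$ on $\{0,1\}^m$. If $g$ has order less than $m$, then $\sum_{\boldsymbol\sigma}\chi(\boldsymbol\sigma)g(\boldsymbol\sigma)=0$. In particular, $\chi g$ is not positive everywhere.

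### 2.2 Problem statement

A *system with memory $L$* is given by $\Phi\in C([0,1]^L)$ through
$$
y(k)=\Phi(u(k),\dots,u(k-L+1)),\qquad u(k)\in[0,1].
$$
A *model* is a continuous function $f$ of the regressors. It is *exact* if $y(k)=f(\varphi(k))$ for all inputs and all $k$.

As in [1], a model is tested by feeding back its own output. We start from rest: $u(k)=0$ and $y_s(k)=y(k)$ for $k\le0$. For $k\ge1$,
$$
y_s(k)=f(y_s(k-1),\dots,y_s(k-n_b),u(k),\dots,u(k-n_a)).
$$
The model *simulates the system within $\varepsilon$ up to time $T$* if $|y_s(k)-y(k)|\le\varepsilon$ for all such inputs and all $k\le T$.

**Definition 1.** The number $r(L,n_b)$ is the least $r$ with the following property. For every $\Phi\in C([0,1]^L)$, $\varepsilon>0$ and $T<\infty$, some EHH network of order at most $r$ with $n_b$ output lags simulates $\Phi$ within $\varepsilon$ up to time $T$. The number $\rho(\Phi,n_b)$ is the least order of an exact model of $\Phi$ with $n_b$ output lags. In both cases $n_a$ is unrestricted.

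### 2.3 Related results

The classical approximation of fading memory systems [5] uses polynomials in past inputs, and for memory $L$ it gives order $L$. Delay embedding theorems, including the version for generic continuous observables [11], provide an autoregression but do not restrict its form.

Kolmogorov's theorem [7] writes every continuous function of $L$ variables as a sum of univariate functions of $2L+1$ specially constructed inner functions. Architectures inspired by it have been used to learn dynamics [12,13]. The theorem does not bound $r(L,n_b)$, because its inner functions are not regressors. In a NARX model the only candidates for inner functions are time shifts of one function, and that function must be close to the given system.

The closest methods are the category proofs of Kolmogorov's theorem [8,9] and Sternfeld's duality between superposition and separation of measures [10]. Both are used below. We know of no earlier upper bound on $r(L,n_b)$ that is sublinear in $L$, and of no earlier unbounded lower bound valid for all $n_b$.

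**Remark 1.** Storing information in the digits of a real number is familiar from work on the computational power of recurrent and NARX networks [14,15]. If discontinuous models were allowed, it would give order 2. Quantize the input finely, and assign to each word of $L$ quantized inputs its own output value, close to the correct one. The next value then depends only on $y_s(k-1)$ and $u(k)$.

For a fixed distribution of test inputs on a finite horizon, the discontinuities can be smoothed on a set of small probability. The difficulty in Definition 1 is that all inputs count. A continuous output must pass through every value between two codes, and the input can put it there.

## 3 Superposition theorem for NARX models

This section constructs the walls described in the introduction, develops two tools for building functions of low order, and then proves the theorem.

### 3.1 Self-describing systems

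**Definition 2.** A *decoder of precision $\delta$* for $\Phi$ consists of a *tolerance* $\eta>0$ and Borel maps with finite ranges
$$
\lambda:\mathbb R\to\{1,\dots,L\},\qquad \mathbf d,\mathbf d_0:\mathbb R\to[0,1]^L,
$$
such that every $\mathbf x\in[0,1]^L$ satisfies at least one of the following:

* **(a)** $|\mathbf d_0(\Phi(\mathbf x))-\mathbf x|\le\delta$.
* **(b)** There is a $j$ such that $\lambda(t)=j$ and $|\mathbf d(t)-\mathbf x|\le\delta$ whenever $|t-x_j|\le\eta$.

The system is *self-describing* if it has a decoder of every precision $\delta>0$.

Adding a constant to $\Phi$ preserves this property.

**Lemma 1.** *A generic $\Phi\in C([0,1]^L)$ is self-describing.*

**Proof.** It suffices to fix $\delta$ and to find, within distance $3\varepsilon$ of any given $\Phi_0$, a nonempty open set of functions having a decoder of precision $\delta$. Choose $\delta'\le\delta$ such that $\Phi_0$ varies by less than $\varepsilon$ on sets of diameter $\delta'$.

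Cover $[0,1]^L$ by open boxes $\mathcal Q_1,\dots,\mathcal Q_m\subset\mathbb R^L$ with sides shorter than $\delta'/2$, each containing a point $\mathbf c_a\in[0,1]^L$. Enlarge them slightly so that the $2Lm$ endpoints of their sides are distinct real numbers. Choose $\eta<\delta'/2$ so that these endpoints are more than $4\eta$ apart.

If $e$ is an endpoint of the $j$-th side of $\mathcal Q_a$, set $\lambda=j$ and $\mathbf d=\mathbf c_a$ on $[e-2\eta,e+2\eta]$. Elsewhere give both maps fixed values. Let $\mathcal W$ be the open set of points at distance less than $\eta$ from some boundary $\partial\mathcal Q_a$. If $\mathbf x$ is such a point, then some $x_j$ is within $\eta$ of an endpoint of the $j$-th side of $\mathcal Q_a$, and $|\mathbf x-\mathbf c_a|\le\delta$. Hence (b) holds on $\mathcal W$, whatever $\Phi$ is.

Partition $[0,1]^L\setminus\mathcal W$ into sets $\mathcal C_a$, according to the first box that contains the point. These sets are compact, because $[0,1]^L\setminus\mathcal W$ meets no boundary $\partial\mathcal Q_a$. Choose distinct numbers $\gamma_a$ with $|\gamma_a-\Phi_0(\mathbf c_a)|<\varepsilon$. By Tietze's theorem there is a continuous $\Phi_1$ within $2\varepsilon$ of $\Phi_0$ that equals $\gamma_a$ on $\mathcal C_a$.

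Let $\mathbf d_0(t)=\mathbf c_a$, where $a$ is the first index minimizing $|t-\gamma_a|$. Every $\Phi$ sufficiently close to $\Phi_1$ satisfies (a) outside $\mathcal W$. ∎

### 3.2 Searching for a regressor

A *procedure of cost $r$* on $\mathbb R^n$ is a finite family of nonnegative Borel functions $\pi_\omega$, each of order at most $r$, with $\sum_\omega\pi_\omega=1$. We regard $\pi_\omega(\mathbf z)$ as the probability of the outcome $\omega$.

A random choice independent of $\mathbf z$ costs 0. Reading a finite-valued Borel function of one coordinate costs 1. Procedures can be run in succession, each chosen according to the earlier outcomes. The order of a product is at most the sum of the orders, so the total cost is at most the largest sum of costs along a sequence of outcomes.

The next lemma is a polynomial form of Grover's search [16], in the spirit of [18]. No quantum theory is needed.

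**Lemma 2.** *Let $b_1,\dots,b_n:\mathbb R^n\to\{0,1\}$ be Borel functions of order at most 2, and let $t=\sum_jb_j$. For each integer $m\ge1$ there is a procedure of cost $2m$ that fails with probability at most $\min\{1,n/(m^2t)\}$, and otherwise returns a uniformly distributed index $j$ with $b_j=1$.*

**Proof.** Write $t/n=\sin^2\theta$ and put
$$
P(t)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2 .
$$
This is a polynomial of degree $m-1$ in $t$. It satisfies $P(0)=1$ and $0\le P(t)\le\min\{1,n/(m^2t)\}$ on $[0,n]$. Thus $Q(t)=(1-P(t))/t$ is also a polynomial. Give probability $P(t)$ to failure and probability $b_jQ(t)$ to the index $j$. These functions are nonnegative, have order at most $2m$, and sum to one. ∎

Suppose now that every coordinate proposes a word, and that we want a correct proposal. Verifying a proposal is expensive, but comparing two proposals is cheap. This allows us to use the minimum-finding scheme of Dürr and Høyer [17].

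**Lemma 3.** *Let $\mathbf w(\mathbf z)$ be a binary word, each bit of which is a Borel function of one coordinate of $\mathbf z\in\mathbb R^n$. Let $\mathbf w_j(z_j)$, $1\le j\le n$, be Borel functions whose values are words of the same length, and let $1\le K\le n$. There is a procedure of cost $C\sqrt{n/K}$ that returns an index $j$ and its word $\mathbf w_j$ and has the following property. Whenever at least $K$ of the words equal $\mathbf w$, the returned word equals $\mathbf w$ with probability at least $31/32$.*

**Proof.** Order the indices lexicographically by $(\mathbf w_j\oplus\mathbf w,\,j)$, where $\oplus$ is bitwise addition modulo 2. It suffices to reach one of the first $K$ indices.

Suppose that an index $i$ and its word $\mathbf v$ have been read, and let $b_j$ indicate that $j$ precedes $i$. If $\mathbf w_j=\mathbf v$, this means $j<i$. Otherwise it means that $\mathbf w_j$ agrees with $\mathbf w$ at the first position where $\mathbf w_j$ differs from $\mathbf v$. For each value of $\mathbf w_j$, at most one bit of $\mathbf w$ is needed. Summing over these values shows that $b_j$ has order at most 2.

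Start from a uniformly random index. Apply Lemma 2 with $m=1,2,4,\dots$ until it returns an index. Move to that index, read its word, and repeat. Charge $3m$ for each application, which covers the reading.

Suppose the current index has $t\ge1$ predecessors, and put $\tau=\sqrt{n/t}$. The value $m$ is tried with probability at most $\min\{1,4\tau^2/m^2\}$. The expected charge for leaving this index is therefore at most
$$
3\sum_{a\ge0}\min\{2^a,4\tau^22^{-a}\}\le24\tau .
$$
Among the first $t+1$ indices, the one visited first is uniformly distributed. So the index with $t$ predecessors is visited with probability at most $1/(t+1)$. The expected charge for reaching the first $K$ indices is at most
$$
24\sqrt n\sum_{t\ge K}\frac1{(t+1)\sqrt t}\le48\sqrt n\sum_{t\ge K}\Big(\frac1{\sqrt t}-\frac1{\sqrt{t+1}}\Big)=48\sqrt{n/K}.
$$
Stop before the total charge would exceed $32\cdot48\sqrt{n/K}$, and return the current index. The probability of not having reached the first $K$ indices is at most $1/32$. ∎

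### 3.3 Interpolation on a short list

The second tool is a variant of the partial identification argument of Wigderson and Yehudayoff [19]. Its bound does not depend on the size of the alphabet, which will be essential.

**Lemma 4.** *Let $\mathcal A$ be a finite set, $F:\mathcal A^N\to[-1,1]$, and $\mathcal L\subseteq\mathcal A^N$ with $|\mathcal L|\le2^s$, where $s\ge0$ is an integer. There is a function $G$ on $\mathcal A^N$ of order at most $s$ such that $G=F$ on $\mathcal L$ and $|G|\le(2N+1)^s$ everywhere.*

**Proof.** We use induction on $s$. For $s=0$, or for an empty list, take a constant. Otherwise let $c_j$ be a most frequent letter in position $j$ of $\mathcal L$. Then $F(\mathbf v)=F(\mathbf c)+\sum_jF_j(\mathbf v)$, where
$$
F_j(\mathbf v)=F(v_1,\dots,v_j,c_{j+1},\dots,c_N)-F(v_1,\dots,v_{j-1},c_j,\dots,c_N).
$$
We have $|F_j|\le2$, and $F_j(\mathbf v)=0$ if $v_j=c_j$.

For $a\ne c_j$, at most $2^{s-1}$ members of $\mathcal L$ have $v_j=a$. On these, $F_j$ agrees with some $G_{j,a}$ of order at most $s-1$ that is bounded by $2(2N+1)^{s-1}$. Set
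$$
G(\mathbf v)=F(\mathbf c)+\sum_{j=1}^N\sum_{a\ne c_j}\mathbf 1\{v_j=a\}\,G_{j,a}(\mathbf v).
$$
For each $j$ at most one summand is nonzero. Hence $|G|\le1+2N(2N+1)^{s-1}\le(2N+1)^s$. ∎

### 3.4 The superposition theorem

Let $L\ge2$, $K=2^p\le L$, $N=L+K-1$ and $n=L+2K$. For $\mathbf x=(x_0,\dots,x_N)\in[0,1]^{N+1}$ put
$$
y_i=\Phi(x_i,\dots,x_{i+L-1}),\qquad \mathbf z(\mathbf x)=(y_1,\dots,y_K,x_0,\dots,x_N)\in\mathbb R^n .
$$
If $x_j=u(k-j)$, then $\mathbf z(\mathbf x)$ is the regressor vector $\varphi(k)$ with $n_b=K$ and $n_a=N$.

**Theorem 1.** *There is an integer*
$$
R(L,K)\le C\min\Big\{\sqrt{L/K}+K,\ \sqrt{L/K}\,\log^3L+\log^4L\Big\} \tag{2}
$$
*with the following property. If $\Phi$ is self-describing, then every $F\in C([0,1]^{N+1})$ can be written as $F(\mathbf x)=f(\mathbf z(\mathbf x))$, where $f$ is continuous and has order at most $R(L,K)$.*

**Proof.** *Step 1: reduction to a rough approximation.* Call $r$ *admissible* if there is a constant $B$ for which the following holds. For every continuous $F$ with $|F|\le1$ and every probability measure $\nu$ on $[0,1]^{N+1}$, there is a Borel function $G:\mathbb R^n\to[-B,B]$ of order at most $r$ with
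$$
\int|F-G\circ\mathbf z|\,d\nu\le\tfrac12 . \tag{3}
$$

Suppose $r$ is admissible. Let $\mu\neq0$ be a finite signed measure on the cube, and let $\mu_{\mathcal S}$ be its image under $\mathbf z_{\mathcal S}$. Apply (3) with $\nu=|\mu|/\|\mu\|$, where $\|\cdot\|$ is the total variation norm. By (F1),
$$
\int F\,d\mu\le\tfrac12\|\mu\|+2^rB\sum_{|\mathcal S|\le r}\|\mu_{\mathcal S}\| .
$$
Taking the supremum over $F$ gives $\|\mu\|\le2^{r+1}B\sum_{|\mathcal S|\le r}\|\mu_{\mathcal S}\|$.

The map $\mu\mapsto(\mu_{\mathcal S})$ is the adjoint of
$$
\bigoplus_{|\mathcal S|\le r}C_0(\mathbb R^{\mathcal S})\to C([0,1]^{N+1}),\qquad (g_{\mathcal S})\mapsto\sum_{\mathcal S}g_{\mathcal S}\circ\mathbf z_{\mathcal S}.
$$
A bounded operator between Banach spaces is onto if its adjoint is bounded below [20, Chapter 4]. It remains to find an admissible $r$ below each of the two bounds in (2). Fix $F$ and $\nu$.

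*Step 2: messages and witnesses.* Given a decoder of precision $\delta$ and tolerance $\eta$, each regressor other than $x_0$ sends one *message*:
$$
y_i\ \text{ sends }\ (i,\mathbf d_0(y_i)),\qquad x_j\ \text{ sends }\ (j-\lambda(x_j)+1,\ \mathbf d(x_j)).
$$
A message $(i,\mathbf v)$ has *label* $i$. It is *correct* if $1\le i\le K$ and $\mathbf v$ is within $\delta$ of $(x_i,\dots,x_{i+L-1})$.

By Definition 2, each $i\in\{1,\dots,K\}$ has a *witness*, that is, a regressor sending a correct message with label $i$. The witness is either $y_i$ or an input $x_j$. In the second case, the message computed from any number within $\eta$ of $x_j$ is still correct and has label $i$. Distinct labels have distinct witnesses, because each regressor sends only one message.

*Step 3: recovering the middle inputs.* A *quantizer* $q$ divides $[0,1]$ into finitely many intervals and maps each interval to its midpoint. We extend it by a constant outside $[0,1]$ and apply it to vectors entrywise. The mesh can be as small as we please, and we choose cut points that are not atoms of any marginal of $\nu$.

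For any $\kappa>0$ there is then a *margin* $\delta>0$ such that, outside an exceptional set of $\nu$-measure at most $\kappa$, no $x_j$ lies within $\delta$ of a cut point. For such $\mathbf x$, every $v\in[0,1]$ with $|v-x_j|\le\delta$ has $q(v)=q(x_j)$.

Define
$$
\mathcal I_h=\{K/2^h,\dots,N+1-K/2^h\},\qquad 0\le h\le p .
$$
Then $\mathcal I_p=\{1,\dots,N\}$, and $\mathcal I_0=\{K,\dots,L\}$ lies in each window $\{i,\dots,i+L-1\}$ with $1\le i\le K$.

Take a decoder whose precision is the margin of $q$. Let $\mathbf w$ be an entrywise binary code of $q(\mathbf x_{\mathcal I_0})$. Each regressor proposes the code of the quantized part of its message that refers to $\mathcal I_0$. If it sends no message with a label in $\{1,\dots,K\}$, it proposes the code of $q(\mathbf 0)$.

For non-exceptional $\mathbf x$, the $K$ witnesses all propose $\mathbf w$. Lemma 3 therefore gives a *middle procedure* of cost $O(\sqrt{L/K})$. It returns the proposal of one regressor, and for non-exceptional $\mathbf x$ this is $q(\mathbf x_{\mathcal I_0})$ with probability at least $31/32$.

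*Step 4: the first bound.* Choose $q$ such that
$$
|F(\mathbf x)-F(q(\mathbf x))|\le\tfrac14\quad\text{for all }\mathbf x, \tag{4}
$$
and take $\kappa=1/32$. Run the middle procedure, read $q(x_j)$ for the $2K-1$ remaining inputs, and evaluate $F$ at the resulting vector. Let $G$ be the expected value.

Then $|G|\le1$, and $G$ has order $O(\sqrt{L/K}+K)$. The integral in (3) is at most $\frac14+\frac2{32}+\frac2{32}<\frac12$.

*Step 5: a short list containing the input vector.* For the second bound, set
$$
s=\lceil(2p+1)\log n\rceil,\quad B=(2N+1)^s,\quad \kappa=\frac1{16(B+1)},\quad \ell=\Big\lceil6\ln\frac{2p+1}{\kappa}\Big\rceil .
$$
These numbers do not depend on $F$ or $\nu$. Moreover $s=O(\log^2L)$ and $\ell=O(\log^3L)$.

Choose $q$ satisfying (4), and let $\delta_p$ be its margin for $\kappa$. For $h=p,\dots,1$, choose a decoder $D_h$ of precision $\delta_h$, and let $\delta_{h-1}$ be its tolerance. Finally choose a quantizer $q_0$ of mesh at most $\delta_0$, together with its margin for $\kappa$. Call $\mathbf x$ *good* if it is exceptional for neither quantizer. The other points have $\nu$-measure at most $2\kappa$.

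We construct lists $\mathcal L_h\subset[0,1]^{\mathcal I_h}$. Call $\mathcal L_h$ *successful* if it contains a vector within $\delta_h$ of $\mathbf x_{\mathcal I_h}$.

To obtain $\mathcal L_0$, run the middle procedure for $q_0$ independently $\ell$ times, and keep the proposal of each regressor returned. Then $|\mathcal L_0|\le n$. For good $\mathbf x$, this list is unsuccessful with probability at most $32^{-\ell}$.

For $h\ge1$, put $m=K/2^h$. Let $\mathcal P_h$ consist of the inputs $x_j$ with $j\in\mathcal I_p\setminus\mathcal I_{h-1}$, and the outputs $y_i$ with $i\le m$ or $i>K-m$. Thus $|\mathcal P_h|\le6m$. The list $\mathcal L_h$ is formed as follows.

1. Draw $\ell$ regressors independently and uniformly from $\mathcal P_h$, and read their messages under $D_h$. This costs $\ell$.
2. For each $\mathbf v\in\mathcal L_{h-1}$, pool these messages with those that the inputs $x_j$, $j\in\mathcal I_{h-1}$, would send under $D_h$ if their values were $v_j$. This costs nothing, and each pool has at most $n$ messages.
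3. From each pool take every pair of messages with labels $1\le i\le m$ and $K-m<i'\le K$. The first message covers the positions $m,\dots,L$. The second covers the positions $L+1,\dots,N+1-m$. Join these two parts and put the result in $\mathcal L_h$.

Clearly $|\mathcal L_h|\le n^2|\mathcal L_{h-1}|$, so $|\mathcal L_p|\le n^{2p+1}\le2^s$.

Suppose $\mathbf v\in\mathcal L_{h-1}$ is within $\delta_{h-1}$ of $\mathbf x_{\mathcal I_{h-1}}$. Consider the witnesses of the labels $1,\dots,m$ under $D_h$. If one of them is an input indexed by $\mathcal I_{h-1}$, then the pool of $\mathbf v$ contains a correct message with that label, by the choice of $\delta_{h-1}$. Otherwise all $m$ witnesses lie in $\mathcal P_h$, and the sample misses them with probability at most $(5/6)^\ell\le e^{-\ell/6}$.

The same argument applies to the labels $K-m+1,\dots,K$. If a correct message is available on both sides, then $\mathcal L_h$ is successful. Hence, for good $\mathbf x$, the list $\mathcal L_p$ is unsuccessful with probability at most $(2p+1)e^{-\ell/6}\le\kappa$. When it is successful, $q(\mathcal L_p)$ contains $q(x_1,\dots,x_N)$.

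*Step 6: the second bound.* Read $q(x_0)$ as well, and let $\omega$ be the outcome of the whole procedure. It specifies a value $a$ of $q(x_0)$ and a list $q(\mathcal L_p)$. Let $G_\omega$ be given by Lemma 4 for this list and the function $F(a,\cdot)$. Define
$$
G(\mathbf z)=\sum_\omega\pi_\omega(\mathbf z)\,G_\omega(q(x_1),\dots,q(x_N)).
$$
Then $|G|\le B$ on $\mathbb R^n$, and the order of $G$ is at most
$$
O(\ell\sqrt{L/K})+p\ell+1+s=O\big(\sqrt{L/K}\,\log^3L+\log^4L\big).
$$
For good $\mathbf x$ we have $|G(\mathbf z(\mathbf x))-F(q(\mathbf x))|\le\kappa(B+1)$. The integral in (3) is therefore at most $\frac14+3\kappa(B+1)<\frac12$. ∎

## 4 Lower bounds on the interaction order

The lower bounds use inputs that force the recent simulated outputs to be exactly zero, so that the feedback carries no information. Two classical results are needed.

* *Poincaré–Miranda theorem* [21]. Let $g_1,\dots,g_m$ be continuous on a closed box in $\mathbb R^m$. If each $g_i$ is negative on one of the two faces orthogonal to the $i$-th axis and positive on the other, then the $g_i$ have a common zero.
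* *Markov's polynomial inequality* [22]. A real polynomial $P$ of degree at most $r$ satisfies $\max_{[0,1]}|P'|\le2r^2\max_{[0,1]}|P|$.

**Lemma 5.** *Let $\psi_k:[0,1]^{k-1}\to[-1,1]$ be continuous for $2\le k\le L$. There is a continuous $\Phi:[0,1]^L\to[-1,1]$, vanishing on $[0,\frac12]^L$, such that every input starting from rest with $u(1)=1$ gives $y(k)=\psi_k(u(2),\dots,u(k))$ for $2\le k\le L$.*

**Proof.** At time $k$ the argument of $\Phi$ ranges over $[0,1]^{k-1}\times\{1\}\times\{0\}^{L-k}$. These compact sets are disjoint from each other and from $[0,\frac12]^L$. Apply Tietze's theorem. ∎

We may thus prescribe the responses to such inputs. Responses prescribed only for binary values of some inputs are extended multilinearly in those inputs. Unspecified responses are set to zero.

### 4.1 Any number of output lags

**Theorem 2.** *For $L\ge8$ there is a system $\Phi$ as in Lemma 5 such that every model simulating it within $1/3$ up to time $L$ has order at least $\lfloor\log L\rfloor-1$, whatever $n_a$ and $n_b$ are.*

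**Proof.** Let $m=\lfloor\log L\rfloor-1$. Introduce a variable $t_{\mathbf w}\in[0,1]$ for each binary word $\mathbf w$ of length $1,\dots,m-1$. Consider the input sequences $(1,\mathbf t,\sigma_1,\dots,\sigma_m)$ with binary $\sigma_i$. The last entry of $\mathbf t$ is applied at time $k_0=2^m-1$, and $k_0+m\le L$. Prescribe
$$
y(k_0+j)=2t_{\sigma_1\dots\sigma_j}-1\quad(1\le j<m),\qquad y(k_0+m)=\chi(\boldsymbol\sigma).
$$

For a word $\mathbf w$ of length $j<m$, let $g_{\mathbf w}(\mathbf t)$ be the value of $y_s(k_0+j)$ after the input $(1,\mathbf t,\mathbf w)$. This function is continuous, negative when $t_{\mathbf w}=0$, and positive when $t_{\mathbf w}=1$. By the Poincaré–Miranda theorem, all the $g_{\mathbf w}$ vanish at some $\mathbf t^*$.

With $\mathbf t=\mathbf t^*$, no simulated output before time $k_0+m$ depends on $\boldsymbol\sigma$. Hence the order of $y_s(k_0+m)$ as a function of $\boldsymbol\sigma$ is at most that of the model. This function has the sign of $\chi$ everywhere, so by (F3) its order is at least $m$. ∎

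### 4.2 A limited number of output lags

The next proof combines the same topological step with the symmetrization argument of Nisan and Szegedy [23].

**Theorem 3.** *Let $1\le n_b\le L/8$ and $m=\lfloor L/(4n_b)\rfloor$. There is a system $\Phi$ as in Lemma 5 such that every model with $n_b$ output lags simulating it within $1/3$ up to time $L$ has order greater than $\sqrt m/2$.*

**Proof.** Consider the input sequences $(1,\boldsymbol\sigma,\mathbf t,0,\dots,0)$. Here $\boldsymbol\sigma\in\{0,1\}^m$, and $\mathbf t=(t_{b,i})$ consists of $m$ blocks indexed by $b$, each with $n_b$ entries in $[0,1]$. Put $k_0=1+m+mn_b$ and $k_1=k_0+n_b+1\le L$. Prescribe
$$
y(k_0+i)=\cos\Big(2\pi\sum_{b=1}^mt_{b,i}\Big)\quad(1\le i\le n_b),\qquad y(k_1)=\chi(\boldsymbol\sigma).
$$

Suppose a model $f$ of order $r\le\sqrt m/2$ simulates this system within $1/3$. Let $g(\boldsymbol\sigma,\mathbf t)$ be the value of $f$ at the input regressors of time $k_1$, with all output regressors set to zero. Fix $\boldsymbol\sigma$ and let $H(\mathbf t)=g(\boldsymbol\sigma,\mathbf t)-\chi(\boldsymbol\sigma)$. Let $|H|$ attain its maximum $A$ at $\mathbf t^*$.

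Fix a block $b$, and keep the other blocks as in $\mathbf t^*$. As $t_{b,i}$ runs through $[0,1]$, the $i$-th cosine takes both the values $1$ and $-1$. Restrict $t_{b,i}$ to an interval between two such points, and apply the Poincaré–Miranda theorem on the product of these intervals. This gives a vector $\mathbf t^b$, differing from $\mathbf t^*$ only in block $b$, for which
$$
y_s(k_0+1)=\dots=y_s(k_0+n_b)=0 .
$$
For this input, $y_s(k_1)=g(\boldsymbol\sigma,\mathbf t^b)$. Hence $|H(\mathbf t^b)|\le1/3$.

Now replace each block $b$ of $\mathbf t^*$ by block $b$ of $\mathbf t^b$, independently with probability $\xi$. The expectation $P(\xi)$ of $H$ is a polynomial of degree at most $r$, bounded by $A$ on $[0,1]$. Moreover $P'(0)=\sum_b\big(H(\mathbf t^b)-H(\mathbf t^*)\big)$. Markov's polynomial inequality gives
$$
m\big(A-\tfrac13\big)\le|P'(0)|\le2r^2A\le\tfrac m2A ,
$$
so $A\le2/3$.

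Consequently $g(\boldsymbol\sigma,\mathbf 0)$ has the sign of $\chi(\boldsymbol\sigma)$ for every $\boldsymbol\sigma$. Since $r<m$, this contradicts (F3). ∎

## 5 Nonlinear dynamic system identification using low-order networks

### 5.1 The trade-off between lags and interactions

**Theorem 4.** *Let $L\ge2$. Then $r(L,0)=L$, and (1) holds for every $n_b\ge1$. In particular,*
$$
r(L,n_b)=\Theta\big(\sqrt{L/n_b}\big)\qquad\text{for }1\le n_b\le L^{1/3}.
$$
*For generic $\Phi$, the bounds (1) also hold for $\rho(\Phi,n_b)$. The upper bounds need only $n_a<2L$.*

**Proof.** We have $r(L,0)\le L$ by (F2). Equality follows from (F3) with $\Phi(\mathbf x)=\prod_j(2x_j-1)$.

*Upper bounds.* Let $K$ be the largest power of two not exceeding $\min\{n_b,L\}$. After adjusting $C$, the number $R(L,K)$ is at most the right side of (1). If $\Phi$ is self-describing, apply Theorem 1 to $F(\mathbf x)=\Phi(x_0,\dots,x_{L-1})$. The result is an exact model, so by Lemma 1 we have $\rho(\Phi,n_b)\le R(L,K)$ for generic $\Phi$.

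For arbitrary $\Phi$, choose a self-describing $\Phi'$ within $\varepsilon/2$ of it, with $\Phi'(\mathbf 0)=\Phi(\mathbf 0)$. Let $f$ be the exact model of $\Phi'$ just constructed. By induction on $k$, its simulation from rest equals the output of $\Phi'$. Thus $f$ simulates $\Phi$ within $\varepsilon/2$ *for all time*.

Take a cube containing the compact set of regressor vectors of $\Phi'$ in its interior. By (F2), $f$ is a uniform limit on this cube of EHH networks of order at most $R(L,K)$. Since $f$ is uniformly continuous there, induction on $k\le T$ shows that their simulated outputs converge to that of $f$, uniformly over the inputs. Hence $r(L,n_b)\le R(L,K)$.

*Lower bounds.* For $r(L,n_b)$, use Theorems 2 and 3. When $L<8$ or $n_b>L/8$, the corresponding term in (1) is bounded by a constant, and the trivial bound $r\ge1$ suffices.

For $\rho$, let $\Phi^*$ be one of the finitely many systems constructed in those theorems for the given $L$. Consider the set of $\Phi$ for which there exist $a>0$ and $0<b\le1$ with
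$$
\max_{\mathbf x\in[0,1]^L}|\Phi(b\mathbf x)-\Phi(\mathbf 0)-a\Phi^*(\mathbf x)|<a/3 .
$$
This set is open. It is also dense, because for small $a$ and $b$ a small change of $\Phi$ makes the left side zero, by Tietze's theorem.

If $f$ is an exact model of such a $\Phi$, then
$$
(\mathbf y,\mathbf u)\mapsto a^{-1}\big[f(\Phi(\mathbf 0)\mathbf 1+a\mathbf y,\ b\mathbf u)-\Phi(\mathbf 0)\big]
$$
has the same order and simulates $\Phi^*$ within $1/3$. So Theorems 2 and 3 bound $\rho(\Phi,n_b)$ from below on an open dense set of systems. Finally, $\rho\ge1$ for every nonconstant $\Phi$. ∎

### 5.2 Systems with fading memory

Consider $y(k)=\Psi(u(k),u(k-1),\dots)$, with $\Psi$ continuous in the product topology. The system has *exponentially fading memory* if there are $A>0$ and $0<\theta<1$ such that $|\Psi(\mathbf x)-\Psi(\mathbf x')|\le A\theta^L$ whenever $\mathbf x$ and $\mathbf x'$ share their first $L$ entries.

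**Corollary 1.** *As $\varepsilon\to0$, every system with exponentially fading memory is simulated within $\varepsilon$, for all time, by a model of order $O((\log\log(1/\varepsilon))^4)$. On each finite horizon the model can be an EHH network. Conversely, there is such a system for which order $\log\log(1/\varepsilon)-O(1)$ is necessary, whatever the numbers of lags.*

**Proof.** Truncate the system to $\Phi(\mathbf x)=\Psi(\mathbf x,0,0,\dots)$ with $L=O(\log(1/\varepsilon))$. The upper bounds follow from the proof of Theorem 4 with $n_b=L$.

For the converse, let $\Phi_m$ be the system of Theorem 2 with $L=2^m$. Put $a_m=2^{-2^m}$ and
$$
\Psi(\mathbf x)=\sum_{m\ge3}a_m\,\Phi_m\big(\min\{1,2^mx_1\},\dots,\min\{1,2^mx_{2^m}\}\big).
$$
This system has exponentially fading memory, with $A=2$ and $\theta=1/2$.

For inputs in $[0,2^{-m}]$, the terms before the $m$-th vanish, and those after it contribute at most $2a_m^2\le a_m/6$. A model with error at most $a_m/6$ up to time $2^m$ therefore gives, after rescaling, a model of $\Phi_m$ with error at most $1/3$. Its order is at least $m-1$. Take $m=\lfloor\log\log(1/(6\varepsilon))\rfloor$. ∎

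### 5.3 ANOVA decomposition of a NARX model

We now return to the question of interpretability. The first result shows that the interaction order depends on how the model is validated, even for a polynomial system.

**Corollary 2.** *Let $\Phi(\mathbf x)=x_L\prod_{j<L}(2x_j-1)$. Every model of order less than $L$ has worst-case one-step prediction error at least $1/2$, whatever the numbers of lags. EHH networks of order $O(\log^4L)$ nevertheless simulate $\Phi$ to any accuracy on any finite horizon.*

**Proof.** Start from rest and let $\boldsymbol\sigma=(u(1),\dots,u(L))$ be uniform on $\{0,1\}^L$. Then $y(k)=0$ for $k<L$, so $f(\varphi(L))$ has order less than $L$ in $\boldsymbol\sigma$. By (F3), the mean of $\chi(\boldsymbol\sigma)f(\varphi(L))$ is zero. The mean of $\chi(\boldsymbol\sigma)y(L)$ is $1/2$, which proves the first claim. The second is Theorem 4 with $n_b=L$. ∎

The second result shows that, for a generic system, complete noise-free data place no constraint on the high-order ANOVA terms.

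**Corollary 3.** *Let $\Phi$ be generic, and use the regressors of Section 3.4. For every continuous $g$ on $\mathbb R^n$ there is an exact model $f$ with $f_{\mathcal S}=g_{\mathcal S}$ for all $|\mathcal S|>R(L,K)$. Likewise, any EHH network in these regressors can be given arbitrarily small one-step error by adding neurons that involve at most $R(L,K)$ regressors each.*

**Proof.** Apply Theorem 1 to $F(\mathbf x)=\Phi(x_0,\dots,x_{L-1})-g(\mathbf z(\mathbf x))$, and add the resulting function to $g$. For the second statement, let $g$ be the network and approximate the added function using (F2). ∎

## 6 Conclusions

### 6.1 Conclusions

In NARX models, output lags can replace interactions. For memory $L$ and $1\le n_b\le L$, the order needed is $\sqrt{L/n_b}$ up to a polylogarithmic factor, and up to a constant factor when $n_b\le L^{1/3}$. A logarithmic order remains necessary however many lags are used. The interaction order of an accurate model therefore depends on the chosen lags and on the validation criterion as well as on the system.

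These are representation results, asymptotic in $L$. The upper bounds control neither the number of neurons nor the sensitivity to noise. As in Kolmogorov's theorem, the exact representations involve irregular functions. We do not claim that training algorithms find them.

### 6.2 Future work

Two problems remain open. With unrestricted lags, the true order lies between $\log L-2$ and $O(\log^4L)$, and its exponent is unknown. Also, the continuous models constructed here are accurate for all time, but the finite EHH networks depend on the horizon. We do not know whether finite networks of order $o(L)$ suffice for an infinite horizon.
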